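# Precise Worst Case Regret in Logistic Regression with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the worst case (over feature sequences) maximal minimax regret of logistic regression with $d$ features, $m$ labels, $T$ rounds and unconstrained weights. Shamir and Szpankowski bounded it from below by about $\frac{d(m-1)}{2}\log\frac{T}{dm}$ when $dm^{3/2}=o(\sqrt T)$, and later work found its leading term for $m=2$. We prove that for all $d$, $m$ and $T\ge d(m-1)$ the regret equals**

$$d(m-1)\log\frac{T}{d(m-1)}+\Big\lfloor \frac d2\Big\rfloor\log m!$$

**plus a nonnegative remainder. The remainder is $O(dm)$ if either $d$ or $m$ is bounded, and it is always $O(dm\log\log 4m)$. For $m=2$ the regret is exactly $\log\sum_{i\le d}\binom Ti$. The results also hold for probit and other links. When $\log T=o(d)$, binary features already suffice to double the leading term of the earlier bound.**

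## I. Introduction

In online logistic regression, a learner sees a feature vector in $\mathbb R^d$, assigns probabilities to $m$ labels, and pays the logarithmic loss of the true label. Its regret after $T$ rounds is its excess loss over the best fixed weights. For a given feature sequence, the smallest regret that can be guaranteed against all label sequences is the *maximal minimax regret*. Its supremum $r_T^*$ over feature sequences is a lower bound for every algorithm. It is also the optimal guarantee for algorithms that know the features in advance.

Let $D=d(m-1)$ be the number of free parameters. Shamir and Szpankowski [18] analyzed a model in which the label depends only on the number of active binary features. From it they obtained the general lower bound

$$r_T^*\ge \frac D2\log\frac{T}{dm}+\frac{md}{2}\log e+O\big(dm^{3/2}/\sqrt T\big),\qquad dm^{3/2}=o(\sqrt T). \tag{1}$$

In this paper we analyze $r_T^*$ itself. Theorem 1 shows that $r_T^*\ge D\log(T/D)+\lfloor d/2\rfloor\log m!$ for every $T\ge D$. This doubles the leading term of (1), adds a term of order $D\log m$ when $d\ge2$, and widens the range. Theorem 2 gives the exact regret for binary labels. Theorem 3, our main result, shows that both terms of the new lower bound are sharp. Theorem 4 returns to the binary features of [18].

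Our tools come from discrete geometry. We bound the Shtarkov sum [19] by the number of label sequences that a perturbed linear classifier can produce. For $m=2$, a reduction to hyperplane arrangements is due to Chardon, Pathak and Zhivotovskiy [4]. Sample compression, in the spirit of [1], [6], then gives an upper bound whose second term is $D\log m$. The main difficulty is to halve this term. For this we use the random sampling of Clarkson and Shor [5] and adapt Seidel's proof [16] of the asymptotic form of McMullen's upper bound theorem [13]. Our lower bounds use features on geometrically separated scales, which appear for $d=1$ in Dowty's study of Fisher volumes [7]. They also use polynomial designs, which appear in [2], [4].

We next review related bounds. For bounded weights, Foster et al. [10] gave an upper bound for all $m$, and Shamir [17] proved a lower bound with the leading term of (1). For categorical features and fixed $d$, the regret was computed in [11]. For unconstrained weights and $m=2$, an $O(d\log T)$ bound was proved in [15]. The leading term $d\log(T/d)$ was identified in [9], and the transition from bounded to unbounded weights was studied in [8]. The sharpest earlier result that we know for $m=2$ is the upper bound $\log\sum_{i\le d}\binom Ti$ of [4], matched there in the leading term when $d$ divides $T$ and $T/d\to\infty$.

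We know of no earlier matching bounds for $m\ge3$. For fixed $d$ and $m$, the related maximum number of linearly separable label sequences was shown to be $O(T^{D-1})$ in [14] and $\Omega(T^{\lfloor (d-1)/2\rfloor m})$ in [2].

Section II fixes the model, Section III states the results, and Section IV proves them.

## II. Problem Formulation and Notation

Logarithms are natural. Throughout, $d\ge1$, $m\ge2$, and

$$D=d(m-1),\qquad h=\lfloor d/2\rfloor .$$

Round $t$ has a feature vector $\mathbf x_t\in\mathbb R^d$ and a label $y_t\in[m]=\{1,\dots,m\}$. The weights are $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$ with $\mathbf w_j\in\mathbb R^d$. In logistic regression, $P(y_t=j|\mathbf x_t,\mathbf W)$ is proportional to $e^{\langle\mathbf x_t,\mathbf w_j\rangle}$. All our results hold under the following weaker assumption.

**(N)** There is an exchangeable random vector $(G_1,\dots,G_m)$, with $G_1-G_2$ atomless, such that

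$$P(y_t=j|\mathbf x_t,\mathbf W)=\Pr\big[\langle\mathbf x_t,\mathbf w_j\rangle+G_j>\langle\mathbf x_t,\mathbf w_\ell\rangle+G_\ell\ \text{ for all }\ell\ne j\big].$$

Independent Gumbel variables give logistic regression [12], and independent Gaussians give the probit model. For $m=2$, assumption (N) covers every link that is a continuous distribution function $F$ with $F(-u)=1-F(u)$: take $(G_1,G_2)=(Z/2,-Z/2)$ with $Z\sim F$.

Exchangeability and dominated convergence give the only property of the link that our constructions need.

**(P)** Let $j\in U\subseteq[m]$. Suppose that $\langle\mathbf x,\mathbf w_\ell-\mathbf w_j\rangle$ tends to $0$ for $\ell\in U$ and to $-\infty$ for $\ell\notin U$. Then $P(j|\mathbf x,\mathbf W)\to1/|U|$.

Write $P(y^T|\mathbf x^T,\mathbf W)=\prod_tP(y_t|\mathbf x_t,\mathbf W)$. An algorithm defines a distribution $Q(\cdot|\mathbf x^T)$ on $[m]^T$, and its *pointwise regret* is

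$$r(y^T,Q|\mathbf x^T)=\log\frac{\sup_{\mathbf W}P(y^T|\mathbf x^T,\mathbf W)}{Q(y^T|\mathbf x^T)}.$$

By Shtarkov's theorem [19], the *worst case maximal minimax regret* is

$$r_T^*:=\sup_{\mathbf x^T}\inf_Q\max_{y^T}r(y^T,Q|\mathbf x^T)=\log S(T,d),$$

where

$$S(T,d):=\sup_{\mathbf x^T}\sum_{y^T}\sup_{\mathbf W}P(y^T|\mathbf x^T,\mathbf W),\qquad S(0,d):=1 .$$

The weights are unconstrained, so restricting the features to the unit ball does not change $r_T^*$. We write $r_T^{\rm bin}$ for the same quantity with the features restricted to $\{0,1\}^d$.

If two groups of rounds use disjoint coordinates, the Shtarkov sum factorizes. Hence

$$S(T+T',d+d')\ge S(T,d)\,S(T',d'). \tag{2}$$

## III. Main Results

### A. Lower Bound

**Theorem 1.** *Under assumption (N), for every $T\ge D$,*

$$r_T^*\ \ge\ D\log\frac TD+\Big\lfloor\frac d2\Big\rfloor\log m! . \tag{3}$$

The second term arises because every pair of coordinates can record a permutation of the labels without reducing its contribution to the first term.

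### B. Precise Regret for Binary Labels

**Theorem 2.** *Under assumption (N), for $m=2$ and all $T,d\ge1$,*

$$r_T^*=\log\sum_{i=0}^d\binom Ti .$$

*In particular, $r_T^*=d\log T-\log d!+O(d^2/T)$ for $d=o(\sqrt T)$.*

For the logistic link, the upper bound is [4, Lemma 2.2]. The contribution here is equality for every $T$ and $d$.

### C. Regret for Non-binary Labels

**Theorem 3.** *Under assumption (N), for all $d\ge1$, $m\ge2$ and $T\ge D$,*

$$r_T^*=D\log\frac TD+\Big\lfloor\frac d2\Big\rfloor\log m!+D\Delta,$$

*where*

$$0\le\Delta\le\min\big\{2\log\log(4m)+11,\ \ 8\log(2d+2)+22\big\}.$$

We have not optimized the constants. For $d\ge2$, the right side of (3) is at least a constant multiple of $D\log(T/d)$. Since $m\le 2T/d$, we also have $\Delta=O(\log\log(8T/d))$. This gives the following sharp form of [18, Corollary 1].

**Corollary 1.** *For $T\ge D$, every algorithm $Q$ satisfies*

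$$\sup_{\mathbf x^T,y^T}r(y^T,Q|\mathbf x^T)\ge D\log\frac TD+\Big\lfloor\frac d2\Big\rfloor\log m! .$$

*If $d\ge2$ and $T/d\to\infty$, an algorithm that knows the features attains this bound up to a factor $1+o(1)$, with no further condition on $d$ or $m$.*

The uniform predictor has regret at most $T\log m$. With many labels, it is asymptotically minimax until $T$ reaches $\lfloor d/2\rfloor(m-1)$, about half the number of parameters, and no longer.

**Corollary 2.** *If $m\to\infty$ and $T/D$ tends to a positive constant, then, uniformly in $d$,*

$$\frac{r_T^*}{T\log m}=\min\Big\{1,\frac{\lfloor d/2\rfloor(m-1)}{T}\Big\}+o(1).$$

### D. Binary Features

For binary features and fixed $d$ and $m$, the coefficient $D/2$ of $\log T$ in (1) is the expected one; see [11]. It doubles once $d$ is large compared with $\log T$.

**Theorem 4.** *Assume (N) and $T\ge D$. Let $n=\lfloor T/(m-1)\rfloor$ and $\rho=d-2\lceil\log_2m\rceil-\lceil\log_2n\rceil-1$. If $\rho\ge1$, then*

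$$r_T^{\rm bin}\ge(m-1)\Big(\rho\log\frac n\rho-\log2\Big).$$

*In particular, $r_T^{\rm bin}\ge(1-o(1))D\log(T/D)$ when $\log T=o(d)$ and $T/D\to\infty$.*

By Theorem 3, the last bound is asymptotically exact if also $\log m=o(\log(T/D))$.

## IV. Analysis

We prove Theorem 2 first, since both of its lemmas are used again.

### A. Proof of Theorem 2

An *instance* consists of features $\mathbf x^T$ and real offsets $g_{tj}$. The *score* of label $j$ in round $t$ is

$$s_{tj}(\mathbf W)=\langle\mathbf x_t,\mathbf w_j\rangle+g_{tj}.$$

We say that $\mathbf W$ *realizes* $y^T$ if $y_t$ has the strictly largest score in every round $t$. For fixed $d$, let $L(T,m)$ be the maximum number of realizable sequences in an instance. We put $L(T,1)=1$.

**Lemma 1.** $S(T,d)\le L(T,m)$.

*Proof:* Let the rows of $(g_{tj})$ be independent copies of $(G_1,\dots,G_m)$. For every $\mathbf W$,

$$P(y^T|\mathbf x^T,\mathbf W)=\Pr[\mathbf W\text{ realizes }y^T]\le\Pr[y^T\text{ is realizable}].$$

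Take the supremum over $\mathbf W$ and sum over $y^T$. ■

For $m=2$, realizable sequences correspond to regions cut out by at most $T$ affine hyperplanes in $\mathbb R^d$. There are at most $\sum_{i\le d}\binom Ti$ such regions, which proves the upper bound.

**Lemma 2.** *Let $n,d\ge1$ and $u_t=M^t$. For each $\epsilon\in\{-1,1\}^n$ there are an integer $c(\epsilon)\ge0$ and a polynomial $f_\epsilon$, depending on $M$, of degree at most $d$ and without constant term, such that as $M\to\infty$*

$$f_\epsilon(u_t)\to0\quad(t\le c(\epsilon)),\qquad \epsilon_tf_\epsilon(u_t)\to\infty\quad(c(\epsilon)<t\le n).$$

*For either fixed value of $\epsilon_n$,*

$$\sum_{\epsilon_1,\dots,\epsilon_{n-1}}2^{-c(\epsilon)}=\frac12\sum_{i=0}^d\binom ni. \tag{4}$$

*If $d=2$ and $\epsilon_n=1$, the coefficient of $u^2$ in $f_\epsilon$ can be taken positive.*

*Proof:* Call $i\in[n-1]$ a change point if $\epsilon_i\ne\epsilon_{i+1}$. Let $c=c(\epsilon)$ be the $d$th largest change point, or $0$ if there are fewer than $d$. Put

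$$f_\epsilon(u)=\epsilon_n\,uM^{-c-1/2}\prod_{\text{change points }i>c}\big(uM^{-i-1/2}-1\big).$$

The product has at most $d-1$ factors. At $u=u_t$, factor $i$ tends to $-1$ if $t\le i$ and to $+\infty$ if $t>i$. The term $u_tM^{-c-1/2}$ tends to $0$ if $t\le c$ and to $+\infty$ if $t>c$. The stated limits follow.

Fix $\epsilon_n$. Sequences with fewer than $d$ change points contribute $\sum_{i<d}\binom{n-1}i$ to (4). Each choice of the last $d$ change points is shared by $2^{c-1}$ sequences, which together contribute $1/2$. The total is

$$\sum_{i<d}\binom{n-1}i+\frac12\binom{n-1}d,$$

and Pascal's rule gives (4).

For $d=2$ and $\epsilon_n=1$, the coefficient of $u^2$ is positive unless $\epsilon$ is constant. In that case use $f_\epsilon(u)=u^2$ instead. ■

Now take $n=T$ and $\mathbf x_t=(u_t,u_t^2,\dots,u_t^d)$, and identify the labels $1,2$ with $1,-1$. For the sequence $\epsilon$, let $\mathbf w_1-\mathbf w_2$ be the coefficient vector of $f_\epsilon$. By (P), the likelihood of $\epsilon$ tends to $2^{-c(\epsilon)}$. Summing (4) over both values of $\epsilon_n$ proves Theorem 2. ■

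### B. Proof of Theorem 1

We construct designs in dimensions one and two and combine them by (2).

**Lemma 3.** $S(n,1)\ge\binom{n+m-1}{m-1}$ *for $n\ge1$.*

*Proof:* Let $x_t=M^{-t}$. Given $y^n$, let $\tau_j$ be the first round with label $j$, or $n+1$ if there is none. Put $w_j=-M^{\tau_j-1/2}$. As $M\to\infty$, the product $x_tw_j$ tends to $0$ if $\tau_j\le t$ and to $-\infty$ otherwise. By (P), the probability of $y_t$ tends to $1/|\{y_1,\dots,y_t\}|$.

Sum the limiting likelihoods over sequences with $i$ distinct labels. There are $\binom{n-1}{i-1}$ choices for the rounds of first occurrence and $m!/(m-i)!$ choices for their labels. These rounds have joint probability $1/i!$, and every other round sums to one. The total is

$$\sum_i\binom{n-1}{i-1}\binom mi=\binom{n+m-1}{m-1}.\qquad■$$

**Lemma 4.** *For all integers $n_1,\dots,n_{m-1}\ge1$,*

$$S(n_1+\dots+n_{m-1},2)\ge m!\prod_{j=1}^{m-1}\frac{n_j^2+n_j+2}{4}.$$

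*Proof:* Divide the rounds into $m-1$ *sectors*. Round $t\le n_j$ of sector $j$ has the feature vector

$$\mathbf x_{j,t}=\frac{u_t}{\delta}\,(1,\ j+\delta u_t),\qquad u_t=M^t,$$

where $\delta>0$ is chosen below.

Take a permutation $\pi$ of $[m]$ and, for each $j$, a sequence $\epsilon^j\in\{-1,1\}^{n_j}$ ending in $1$. Give round $(j,t)$ the label $\pi(j+1)$ if $\epsilon^j_t=1$ and the label $\pi(j)$ otherwise. The last labels of the sectors determine $\pi$, so different choices give different label sequences.

By Lemma 2 with $d=2$, write $f_{\epsilon^i}(u)=\beta_iu^2-\alpha_iu$ with $\beta_i>0$. Choose weights with

$$\mathbf w_{\pi(i+1)}-\mathbf w_{\pi(i)}=(-i\beta_i-\delta\alpha_i,\ \beta_i),\qquad i=1,\dots,m-1.$$

Then

$$\langle\mathbf x_{j,t},\mathbf w_{\pi(i+1)}-\mathbf w_{\pi(i)}\rangle=(j-i)\frac{\beta_iu_t}{\delta}+f_{\epsilon^i}(u_t). \tag{5}$$

For each $M$, only finitely many polynomials occur. We can therefore fix $\delta=\delta(M)$ so small that, for all choices, (5) is at least $M$ when $i<j$ and at most $-M$ when $i>j$.

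As $M\to\infty$, only $\pi(j)$ and $\pi(j+1)$ compete in sector $j$, and their difference (5) is $f_{\epsilon^j}(u_t)$. By (P), the likelihood tends to $\prod_j2^{-c(\epsilon^j)}$. Sum over $\pi$ and the sequences $\epsilon^j$, using (4). ■

If $d$ is odd, give $\lfloor T/d\rfloor$ rounds to one coordinate. By Lemma 3 and the inequality $\binom ab\ge(a/b)^b$, they contribute a factor of at least $(T/D)^{m-1}$. This settles $d=1$.

For $d\ge2$, form $h$ pairs from the unused coordinates. Spread the unused rounds as evenly as possible over their $h(m-1)$ sectors. The average sector size is $a+\lambda\ge2T/D$, where $a\ge2$ is an integer and $0\le\lambda<1$. A fraction $\lambda$ of the sectors has size $a+1$, and the rest have size $a$.

We have $n^2+n+2\ge(n+\frac12)^2$. With $z=a+\frac12$, the bound $\log(1+1/z)\ge1/(z+1)$ gives

$$z^{1-\lambda}(z+1)^\lambda\ge z\Big(1+\frac\lambda{z+1}\Big)\ge a+\lambda .$$

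Hence the geometric mean of the sector factors in Lemma 4 is at least $(T/D)^2$. By (2), $S(T,d)\ge(m!)^h(T/D)^D$. ■

### C. Proof of Theorem 3

The inequality $\Delta\ge0$ is Theorem 1. By Lemma 1, it remains to bound $L(T,m)$. Put

$$\Lambda(m)=L(d(m-1),m),\qquad E(m)=\log\Lambda(m)-h(m-1)\log m,$$

so that $\Lambda(1)=1$ and $E(1)=0$. We first reduce the problem to $T=D$. We then prove a geometric counting lemma and use it to bound $E(m)$ in two ways.

*Conventions.* Given an instance, fix one realizing $\mathbf W$, called the *witness*, for each realizable sequence. Perturb the offsets so that the witnesses still realize their sequences and have no tied scores within any round. Let $\eta>0$ be the smallest gap between two scores of the same round at any witness. We write $j\succ_t\ell$ for the linear constraint

$$s_{tj}(\mathbf W)-s_{t\ell}(\mathbf W)\ge\eta.$$

Only differences of weight vectors matter. We set one weight vector to zero and regard $\mathbf W$ as a point of $\mathbb R^D$. Fix $B$ so that all witnesses lie in $[-B,B]^D$, whichever vector is set to zero. The *least solution* of a system of constraints is its lexicographically least solution with all coordinates in $[-B,B]$.

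The bound $L(T,m)$ also applies when each round has a nonempty *list* of labels and only those labels compete. To see this, fix witnesses and make the offsets of unlisted labels sufficiently negative.

The next fact is standard; compare [1].

**Lemma 5.** *Let $v$ be the lexicographically least common point of finitely many closed convex sets within a closed cube in $\mathbb R^n$. Then $v$ is the least common point, within that cube, of at most $n$ of the sets.*

*Proof:* The points of the cube that precede $v$ form a convex set $C_0$. Together with $C_0$, the sets have no common point. By Helly's theorem, some at most $n+1$ of them have no common point. This subfamily includes $C_0$, because all the other sets contain $v$. ■

Let $T\ge D$ and let $y^T$ be realizable. Apply Lemma 5 to the sets $\{\mathbf W:y_t\succ_tj\text{ for all }j\ne y_t\}$, one for each round. Their least common point realizes $y^T$, and it is determined by a set of $D$ rounds together with their labels. Therefore

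$$L(T,m)\le\binom TD\Lambda(m),\qquad\Lambda(m)\le m^D. \tag{6}$$

The following lemma is where the exponent $\lfloor d/2\rfloor$ enters.

**Lemma 6.** *Write the points of $\mathbb R^n=\mathbb R^q\times(\mathbb R^d)^b$ as $\mathbf W=(\theta,\mathbf w_1,\dots,\mathbf w_b)$, where $q\ge0$, $b\ge1$ and $n\le D$. Consider at most $D(m-1)$ affine functions $f_i$, each depending only on $\theta$ and at most one block $\mathbf w_j$. Let $A>1$. The number of distinct sets*

$$K(\mathbf W)=\{i:f_i(\mathbf W)>0\}$$

*of size at most $(A-1)D$ is at most $(60A)^Dm^{hb+q}$.*

*Proof:* We first pass from sets to vertices. Fix one point for each set to be counted. For every coordinate $W_l$, add the function $-W_l-B'$, with $B'$ so large that it is negative at all these points. There are now $N\le Dm$ functions. Lower their constant terms by small generic amounts. This preserves the sets at the fixed points and ensures that no $n+1$ functions have a common zero.

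For each counted set $K$, the polyhedron

$$\{\mathbf W: f_i(\mathbf W)\ge0\ (i\in K),\ \ f_i(\mathbf W)\le0\ (i\notin K)\}$$

is nonempty and contains no line, so it has a vertex $v$. Exactly $n$ functions vanish at $v$, and their gradients are independent. Let $I(v)$ be their index set. Since $K(v)\subseteq K\subseteq K(v)\cup I(v)$, each vertex arises from at most $2^D$ sets. Let $\mathcal V$ be the set of vertices obtained in this way.

Next we associate a short description with each $v\in\mathcal V$. Write $I=I(v)$. Define a basis $(e_i)_{i\in I}$ of $\mathbb R^n$ by

$$\langle\nabla f_{i'},e_i\rangle=-\mathbf 1\{i=i'\},\qquad i,i'\in I. \tag{7}$$

Group these vectors by the first of the factors $\theta,\mathbf w_1,\dots,\mathbf w_b$ in which they are nonzero. Let the group sizes be $n_0,n_1,\dots,n_b$.

Let $I_j\subseteq I$ index the functions whose gradient has a nonzero $\mathbf w_j$-part. The sets $I_j$ are disjoint. For each $j$ these parts span $\mathbb R^d$, because the full gradient matrix is invertible. Thus $|I_j|\ge d$ for all $j$, and equality holds for at least $b-q$ values of $j$.

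We claim that $|I_j|=d$ implies $n_j=d$. If $i\in I_j$, then (7) has a solution supported on block $j$, so $e_i$ lies in group $j$. If $i\notin I_j$ and $e_i$ has zero $\theta$-part, the equations indexed by $I_j$ force its $\mathbf w_j$-part to vanish. So no other vector lies in group $j$, which proves the claim.

It follows that

$$\sum_{j=0}^b\lfloor n_j/2\rfloor\le hb+q=:s.$$

Indeed, for even $d$ the left side is at most $n/2\le s$. For odd $d$, at least $b-q$ groups have odd size, so it is at most $(n-(b-q))/2=s$.

For $\sigma\in\{-1,1\}^{b+1}$, let $<_\sigma$ be the lexicographic order after each factor is multiplied by its sign. Choose $\sigma$ so that at most half of the vectors in each group satisfy $e_i<_\sigma0$. Then $I^-=\{i\in I:e_i<_\sigma0\}$ has at most $s$ elements. The description of $v$ is $(\sigma,I^-)$.

Finally, form a random set $R$ by keeping each of the $N$ indices independently with probability $1/A$. Say that $v$ *survives* if $I(v)\subseteq R$ and $K(v)\cap R=\emptyset$. This has probability at least

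$$A^{-D}(1-1/A)^{(A-1)D}\ge(eA)^{-D}.$$

A surviving $v$ belongs to the set

$$\{\mathbf W:f_i(\mathbf W)\le0\ (i\in R),\ \ f_i(\mathbf W)=0\ (i\in I^-)\}.$$

By (7), every point of this set has the form $v+\sum_{i\in I\setminus I^-}\lambda_ie_i$ with $\lambda_i\ge0$. Hence $v$ is its $<_\sigma$-least point. Given $R$, a surviving vertex is therefore determined by its description.

Since $I^-\subseteq R$, taking expectations gives

$$|\mathcal V|(eA)^{-D}\le2^{b+1}\sum_{i\le s}\binom NiA^{-i}\le2^{m}m^s(1+1/m)^N\le(4e)^Dm^s,$$

where we used $b+1\le m\le2D$. The number of sets is at most $2^D|\mathcal V|\le(8e^2A)^Dm^s$, and $8e^2<60$. ■

*Pivot labels.* Fix an instance with $T=D$ rounds. For a real number $a\ge2$, put

$$k=\Big\lceil\frac{m-1}a\Big\rceil,\qquad q=d(k-1),\qquad A=\frac{m+1}{k+1}.$$

Then $1\le k\le m-1$, $q\le D/a$, and $1<A\le a$.

Consider a realizable sequence $y$, its witness, and a set $J$ of $k$ labels, called *pivots*. Let $z_t$ be the pivot with the largest score in round $t$. Let $K_t$ be the set of labels whose score exceeds that of $z_t$. Then $y_t\in K_t\cup\{z_t\}$.

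If $J$ is uniformly random, then $\mathbf E|K_t|=(m-k)/(k+1)=A-1$. We can therefore assign to each $y$ a set $J$ for which

$$\sum_t|K_t|\le(A-1)D. \tag{8}$$

By the inequality of arithmetic and geometric means, any sets satisfying (8) also satisfy

$$\prod_t(1+|K_t|)\le A^D. \tag{9}$$

Given $J$, set the weight vector of its smallest element to zero. Collect the other pivot weights in $\theta\in\mathbb R^q$, and order the coordinates with $\theta$ first. Given also $z=(z_t)$, the functions

$$f_{tj}=s_{tj}-s_{t,z_t},\qquad t\le D,\quad j\notin J,$$

are affine, and $f_{tj}$ depends only on $\theta$ and $\mathbf w_j$. At the witness, $f_{tj}>0$ exactly when $j\in K_t$.

*First bound.* We count the sequences $y$ by making four choices in turn.

1. There are at most $2^m\le4^D$ choices of $J$.
2. The sequence $z$ is realizable on the labels in $J$. By (6), it has at most $L(D,k)\le2^Dm^q$ values.
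3. By (8) and Lemma 6 with $b=m-k$, the family $(K_t)$ has at most $(60A)^Dm^{h(m-k)+q}$ values.
4. By (9), at most $A^D$ choices of $y$ remain.

Thus $\Lambda(m)\le(480a^2)^Dm^{h(m-1)+2D/a}$. Taking $a=\log(4m)>2$ gives

$$E(m)\le D\big(2\log\log(4m)+9\big). \tag{10}$$

*Second bound.* We now avoid the factor $m^{2q}$ by induction on the number of labels. Take $a=2d+2$ and put $m'=k+q$. Then

$$m'-1=(d+1)(k-1)\le\frac{m-1}2. \tag{11}$$

For each $y$, with its assigned $J$, $z$ and $(K_t)$, let $\Sigma$ be the system of constraints

$$z_t\succ_tj\quad\text{for }j\notin K_t\cup\{z_t\},\qquad\qquad y_t\succ_tz_t\quad\text{if }y_t\ne z_t, \tag{12}$$

over all rounds $t$. The witness satisfies $\Sigma$, and each constraint involves at most one non-pivot label. Let $\mathbf W^*=(\theta^*,(\mathbf w_j^*)_{j\notin J})$ be the least solution of $\Sigma$.

Let $\Theta_0$ be the set of $\theta\in[-B,B]^q$ that satisfy the constraints involving only pivots. For $j\notin J$, let $\Theta_j$ be the set of $\theta\in[-B,B]^q$ for which some $\mathbf w_j\in[-B,B]^d$ satisfies all constraints involving $j$. These sets are compact and convex, and $\theta^*$ is their least common point.

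By Lemma 5, $\theta^*$ is already the least point of $\Theta_0\cap\bigcap_{j\in J'}\Theta_j$ for some set $J'$ of at most $q$ non-pivot labels. Enlarge $J'$ to exactly $q$ labels, which (11) permits.

Let $\Sigma'$ consist of the constraints of $\Sigma$ that involve only labels in $J\cup J'$. Once $\theta$ is fixed, the blocks $\mathbf w_j$ are constrained separately. Hence the least solution of $\Sigma'$ is

$$\mathbf W'=(\theta^*,(\mathbf w^*_j)_{j\in J'}).$$

By Lemma 5 again, $\mathbf W'$ is also the least solution of a subsystem $\Sigma''\subseteq\Sigma'$ with at most $D$ constraints.

We claim that, for fixed $J$ and $J'$, the number of pairs $(z,\mathbf W')$ that occur is at most

$$(eA)^{2D}L(2D,m'). \tag{13}$$

For each pair, fix one $y$ that produces it. For each round, choose random sets $R_t,R_t'\subseteq J'$, including every element independently with probability $1/A$. Call the outcome *good* for the pair if the following hold for all $t$:

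- $R_t\cap K_t=\emptyset$, and $R_t$ contains every $j\in J'$ for which $z_t\succ_tj$ belongs to $\Sigma''$;
- $R_t'\cap K_t=\{y_t\}\cap J'$.

These conditions are consistent. They require at most $2D$ inclusions and, by (8), at most $2(A-1)D$ exclusions. So the outcome is good with probability at least $(eA)^{-2D}$.

Form an instance on the $m'$ labels of $J\cup J'$ in which round $t$ appears twice, with lists $J\cup R_t$ and $J\cup R'_t$. If the outcome is good, the witness of $y$ realizes the following sequence $y'$. The first copy of round $t$ has label $z_t$. The second copy has label $y_t$ if $y_t\in J'$ and label $z_t$ otherwise.

Let $\Sigma(y')$ be the system requiring, in each copy, that this label beat every other listed label by at least $\eta$. Every constraint of $\Sigma(y')$ follows from $\Sigma'$, either directly or through $y_t\succ_tz_t\succ_tj$. Every constraint of $\Sigma''$ belongs to $\Sigma(y')$. Since $\Sigma'$ and $\Sigma''$ both have least solution $\mathbf W'$, so does $\Sigma(y')$.

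Given the lists, $y'$ therefore determines both $z$ and $\mathbf W'$. Each outcome is thus good for at most $L(2D,m')$ pairs. Taking expectations proves (13).

It remains to recover $y$ from $(z,\mathbf W')$. Put $K_t^*=\{j\notin J:f_{tj}(\mathbf W^*)>0\}$. By (12),

$$K_t^*\subseteq K_t\qquad\text{and}\qquad y_t\in K_t^*\cup\{z_t\}.$$

The pair $(z,\mathbf W')$ determines each $K_t^*\cap J'$. For the other $m-m'$ non-pivot labels, freeze $\theta=\theta^*$ and apply Lemma 6 with no shared coordinates, that is, with its parameter $q$ equal to $0$. This leaves at most $(60A)^Dm^{h(m-m')}$ values for $(K_t^*)$. By (9), each of them leaves at most $A^D$ choices of $y$.

There are at most $3^m\le9^D$ choices of $(J,J')$, and (6) gives $L(2D,m')\le4^D\Lambda(m')$. Altogether,

$$\Lambda(m)\le\big(2160\,e^2A^4\big)^Dm^{h(m-m')}\Lambda(m').$$

Since $2160\,e^2<e^{10}$, $A\le 2d+2$ and $m'\le m$, this implies

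$$E(m)\le E(m')+D\big(4\log(2d+2)+10\big).$$

By (11), the value of $d(m-1)$ at least halves at each step of this recursion, and $E(1)=0$. Hence

$$E(m)\le D\big(8\log(2d+2)+20\big). \tag{14}$$

*Conclusion of the proof.* Combine Lemma 1 and (6) with $\binom TD\le(eT/D)^D$ and $m^{m-1}\le e^{m-1}m!$. We obtain

$$r_T^*\le D\log\frac TD+h\log m!+\frac32D+E(m).$$

Theorem 3 follows from (10) and (14). ■

*Proof of Corollary 2:* We have $S(T,d)\le S(T+1,d)\le mS(T,d)$. The first inequality follows by appending a zero feature vector. The second follows by bounding the probability of the last label by one.

Let $T_0=h(m-1)$. Lemma 4 with all $n_j=1$, together with (2), gives $S(T_0,d)\ge(m!)^h\ge(m/e)^{T_0}$. Hence, for every $T$,

$$r_T^*\ge\min\{T,T_0\}\log m-T_0.$$

In the other direction, $r_T^*\le T\log m$. Since $T=O(D)$, Theorem 3 at the horizon $\max\{T,D\}$ also gives $r_T^*\le T_0\log m+O(D\log\log4m)$. Divide by $T\log m$. ■

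### D. Proof of Theorem 4

Let $b=\lceil\log_2m\rceil$ and $d'=d-2b$. We first find binary vectors with many sign patterns, following the method of Zuev [21]; see also [3].

Draw $\mathbf u_1,\dots,\mathbf u_n$ independently and uniformly from the nonzero vectors of $\{0,1\}^{d'}$. A subspace of dimension at most $\rho$ contains at most $2^\rho$ binary vectors, because it projects injectively onto some $\rho$ coordinates.

Call a $\rho$-element set $I\subseteq[n]$ *closed* if no $\mathbf u_t$ with $t\notin I$ lies in the span of $\{\mathbf u_i:i\in I\}$. A given $I$ fails to be closed with probability at most $n2^{\rho-d'}\le1/2$. Fix vectors with at least $\frac12\binom n\rho$ closed sets.

Distinct closed sets span distinct subspaces, so they give distinct intersections of the hyperplanes $\mathbf u_t^\perp$. A real hyperplane arrangement has at least as many regions as intersection subspaces; this follows from Zaslavsky's formula [20] and is stated in [3, Lemma 2.2]. Hence $(\langle\mathbf u_t,\mathbf v\rangle)_{t\le n}$ takes at least $\frac12\binom n\rho$ strict sign patterns as $\mathbf v$ varies.

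We use the other $2b$ coordinates to select a pair of labels. Let $c_1,\dots,c_m\in\{0,1\}^b$ be distinct words such that consecutive words differ in one position (a Gray code). Index the $2b$ coordinates by $(i,\beta)\in[b]\times\{0,1\}$. For $j<m$, let $\mathbf a_j$ be the binary vector with a one at $(i,\beta)$ exactly when $c_j(i)=c_{j+1}(i)=\beta$.

Give label $\ell$ the weight $-H$ at $(i,\beta)$ if $c_\ell(i)\ne\beta$, and weight zero there otherwise. The inner product of these weights with $\mathbf a_j$ is zero for $\ell\in\{j,j+1\}$. It is at most $-H$ for every other label.

Use the feature vectors $(\mathbf a_j,\mathbf u_t)$ for $j<m$ and $t\le n$. For each $j$, choose any strict sign pattern and a vector $\mathbf v_j$ that produces it. Let the last $d'$ coordinates of $\mathbf w_{j+1}-\mathbf w_j$ equal $\mathbf v_j$. For large $H$, the label with the largest inner product in round $(j,t)$ is $j+1$ or $j$, according to the sign of $\langle\mathbf u_t,\mathbf v_j\rangle$. By (P), scaling up all weights drives the likelihood of this label sequence to one.

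Any remaining rounds receive the zero vector, which leaves the Shtarkov sum unchanged. That sum is therefore at least

$$\Big(\frac12\binom n\rho\Big)^{m-1}\ge\Big(\frac12\Big(\frac n\rho\Big)^\rho\Big)^{m-1}.\qquad■$$

## V. Conclusion and Further Extensions

We determined the worst case minimax regret of unconstrained logistic regression exactly for two labels. For any number of labels we determined its two main terms, $D\log(T/D)$ and $\lfloor d/2\rfloor\log m!$. Within assumption (N), neither term depends on the link.

Two questions remain open. First, we have not shown that the remainder in Theorem 3 is $O(D)$ when $d$ and $m$ grow together. Our bound in that case carries the additional factor $\log\min\{2d+2,\log4m\}$. Second, for binary features Theorem 4 recovers the first term when $\log T=o(d)$, but we do not know the correct second term.
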